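# Private Quasi-Concave Optimization: Domain Size vs. Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beimel, Nissim and Stemmer showed that a sensitivity-1 quasi-concave function on $\{0,\dots,T\}$ can be maximized under $(\epsilon,\delta)$-differential privacy with additive error roughly $8^{\log^*T}$. Cohen et al. later obtained $\widetilde\Theta(2^{\log^*T})$. In $d$ dimensions the best known bound is $\widetilde O(d^{3/2}\,2^{\log^*T})$.

We determine the one-dimensional error up to a constant factor. For $T\ge1/\delta$ and $\delta\ll\epsilon^2$ it is
$$\Theta\Big(2^{\log^*T-\log^*(1/\delta)}\cdot\frac{\log(1/\delta)}{\epsilon}\Big).$$
In $d$ dimensions we achieve error $\widetilde O(\sqrt d\,2^{\log^*T}+d^{3/2})$, and we show that the coefficient $\sqrt d$ is optimal up to logarithmic factors. This algorithm may miss the set of near-optimal solutions by an exponentially small fraction of that set's own width. The relaxation is unnecessary unless all maximizers are exponentially close to the boundary of the set. Our lower bounds hold for one fixed quality function, against algorithms with full access to the database.

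## 1 Introduction

Many private computations choose a solution whose quality depends on sensitive data. When the solutions are ordered and the quality is quasi-concave, approximate differential privacy allows an error that grows extremely slowly with the number of solutions [4]. We ask what this error is exactly, and how it interacts with the dimension of the solution space.

**Quasi-concave optimization.** Let $Q(S,x)$ be the quality of a solution $x\in\{0,\dots,T\}$ on a database $S$, and suppose that one record changes each quality by at most 1. Algorithm RecConcave of Beimel, Nissim and Stemmer [4] maximizes a quasi-concave $Q(S,\cdot)$, with failure probability $\delta$, up to error
$$O\Big(8^{\log^*T}\cdot\frac{\log^*T}{\epsilon}\cdot\log\frac{\log^*T}{\delta}\Big).$$
Cohen, Lyu, Nelson, Sarlós and Stemmer [8] reduced the error to $\widetilde O(2^{\log^*T})$. They also proved a lower bound of $\widetilde\Omega(2^{\log^*T})$ for generic optimizers. These bounds leave open the lower-order factors and the joint dependence on $T$, $\epsilon$ and $\delta$.

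**Higher dimensions.** On $\{0,\dots,T\}^d$ the standard method fixes one coordinate at a time [3, 14]. Afzali, Ashtiani and Smith [1] formulate it for arbitrary quasi-concave functions. Adding up the errors costs a factor $d$, and composition costs a further $\sqrt d$. With the optimizer of [8] the result is $\widetilde O(d^{3/2}2^{\log^*T})$.

### 1.1 Our Contributions

Throughout the paper,
$$\Lambda=\ln(1/\delta),\qquad \kappa(T)=2^{\max\{0,\ \log^*T-\log^*(1/\delta)\}}.$$

**One dimension.** We give an optimizer with error $O(\kappa(T)\Lambda/\epsilon)$ (Theorem 3.3). We prove a matching lower bound for $T\ge1/\delta$ and $\delta\le c\epsilon^2$ (Theorem 5.4).

**High dimension.** Let $K$ be the convex hull of the solutions whose quality is within $E$ of the optimum. For any $\theta\in(0,1]$ we privately find a point of $K+\theta(K-K)$, where
$$E=O\Big(\big(\sqrt d\,\kappa(T)+d^{3/2}\kappa(1/\theta)\big)\cdot\Lambda^{7/2}/\epsilon\Big)$$
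(Theorem 4.8). We call $\theta$ the *slack*. Even $\theta=2^{-1/\delta}$ gives $\kappa(1/\theta)=2$. Thus the coefficient of $2^{\log^*T}$ drops from $d^{3/2}$ to $\sqrt d$.

A variant returns a point of $K$ itself under a mild centering condition, which holds, for example, when the level sets are symmetric about a maximizer. In both settings, error $\Omega(\kappa(T)\sqrt{d\Lambda}/\epsilon)$ is necessary (Theorem 5.4). We make no optimality claim for the term that does not depend on $T$.

**Tools.** Two tools may be useful elsewhere.

- **Interior points for matrices.** Given an increasing sequence of positive definite matrices, we privately find a matrix lying approximately between the first and the last (Theorem 4.6). The algorithm lowers the dimension without shortening the sequence, so errors do not add up over coordinates.
- **Encoding functions as databases.** We convert lower bounds for generic optimizers into lower bounds for a single quality function (Lemma 5.3). As a consequence, the exponential dependence on $\log^*T$ in the private evaluators of [1, 17] cannot be removed (Corollary 5.5).

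### 1.2 Open Questions

For arbitrary quasi-concave functions with no slack, we do not determine the coefficient of $\kappa(T)$. Up to logarithmic factors it lies between $\sqrt d$ and $d^{3/2}$ (Remark 4.9). We also do not address running time, and an efficient version of Theorem 4.8 would be of interest.

### 1.3 Other Related Work

Nissim, Tsfadia and Yan [19] avoid the factor $2^{\log^*T}$ for quality functions that can be estimated from subsamples. Karni and Tsfadia [15] lower the coefficient of $2^{\log^*T}$ for realizable learning of halfspaces by relabeling samples. Both works use structure that a general quality function lacks.

Several of our ingredients are borrowed. Recursing on the logarithm of an interval length is the idea of [4]. Our adjacency for chains is a form of the cumulative privacy of [8]. The doubling step in our lower bound adapts the construction of [8], which builds on [6], and its base case uses packing and the fingerprinting method [7, 21]. Releasing a stable value exactly goes back to [9]. Private preconditioning appears in [13], and the low sensitivity of Riemannian means is used in [20]. Lemma 5.3 uses the mod-2 homology cover of a graph, a construction known from metric geometry [2].

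## 2 Preliminaries

**Notations.** Write $[T]=\{0,\dots,T\}$, where $T\ge1$. Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$ and $\log^*X=\min\{i:X\le\mathrm{tow}(i)\}$. We always assume $0<\epsilon\le1$ and $0<\delta\le1/2$. Decreasing $\delta$ does not increase $\kappa$. For $X\ge2$ and constant $c$,
$$\kappa(2^{X^c})=O(\kappa(X)),\qquad \kappa(X)=O(\log X).\tag{1}$$

### 2.1 Differential Privacy

**Definition 2.1** ([10, 11]). Two distributions $\mu,\nu$ are *$(\epsilon,\delta)$-close* if $\mu(F)\le e^\epsilon\nu(F)+\delta$ and $\nu(F)\le e^\epsilon\mu(F)+\delta$ for all events $F$. An algorithm is *$(\epsilon,\delta)$-private* if its outputs on adjacent inputs are $(\epsilon,\delta)$-close.

Databases are adjacent if they differ in one record. Functions are adjacent if $\|f-f'\|_\infty\le1$. A quality function $Q$ has *sensitivity 1* if adjacent databases give adjacent functions $Q(S,\cdot)$. Hence a private algorithm on functions is differentially private for every such $Q$. Inputs at most $t$ steps apart give $(t\epsilon,\,te^{t\epsilon}\delta)$-close outputs (*group privacy*).

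**Theorem 2.2** ([11, 23]). Suppose the $j$th of a sequence of releases is $(\epsilon_j,\delta_j)$-private given the earlier ones.

1. If the parameters are fixed in advance, the sequence is $(\sum\epsilon_j,\sum\delta_j)$-private.
2. If they depend on earlier releases, and always $\sum\epsilon_j^2\le v$ and $\sum\delta_j\le\delta_1$, then the sequence is $(v/2+\sqrt{2v\ln(1/\delta_2)},\ \delta_1+\delta_2)$-private for every $\delta_2\in(0,1)$.

Some of our steps are private only if earlier steps succeeded. The next lemma handles this.

**Lemma 2.3.** Let the output of an algorithm be a function of a bounded number of releases. For each input $X$, declare certain releases *correct for $X$*. Suppose that for all adjacent $X,X'$:

1. given earlier releases that are all correct for $X$, the laws of the $j$th release under $X$ and $X'$ are $(\epsilon_j,\delta_j)$-close;
2. under $X$, all releases are correct for $X$ except with probability $\delta/3$;
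3. always $\sum\delta_j\le\delta/3$, and either the parameters are fixed with $\sum\epsilon_j\le\epsilon$, or always $\sum\epsilon_j^2\le\epsilon^2/(8\ln(3/\delta))$.

Then the algorithm is $(\epsilon,\delta)$-private.

*Proof.* Fix $X,X'$, and stop both runs after the first release that is not correct for $X$. By Theorem 2.2 on the input space $\{X,X'\}$, the stopped runs are $(\epsilon,2\delta/3)$-close. Apply this to the event that all releases are correct and the output lies in $F$. Then add the probability in item 2. ∎

### 2.2 Quasi-Concave Functions and Chains

For $f:[T]^d\to\mathbb R$ and $t\ge0$, put
$$K(t)=\mathrm{conv}\{z\in[T]^d: f(z)\ge\max f-t\}.$$
The function $f$ is *quasi-concave* if, for all $t$, every grid point of $K(t)$ has value at least $\max f-t$. As in [1, 3], outputs may be real points. If $f$ is the restriction of a quasi-concave function on $[0,T]^d$, then all points of $K(t)$ have value at least $\max f-t$.

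**Definition 2.4.** For a convex set $K$ let $K^\theta=K+\theta(K-K)$. A point has *error $E$ and slack $\theta$* if it lies in $K(E)^\theta$. The function $f$ is *$\theta$-centered at $t$* if $z+\theta(K(t)-K(t))\subseteq K(t)$ for some $z\in K(0)$.

Slack is affine invariant. In every seminorm, it increases the worst-case distance to a maximizer by a factor of at most $1+2\theta$. If $K(t)$ is symmetric about a maximizer, then $f$ is $\frac12$-centered at $t$.

**Definition 2.5.** A *chain* is a finite nondecreasing sequence in a partially ordered set. Two chains $x,x'$ with the same indices are *adjacent* if $x_i\le x'_{i+1}$ and $x'_i\le x_{i+1}$ whenever both indices exist.

A monotone map sends adjacent chains to adjacent chains. Adjacent functions give adjacent chains of sets
$$P_r=K(2r),\qquad r=0,1,\dots,$$
because $f(z)$ and $\max f$ each change by at most 1.

For an integer chain, the *depth* of $y$ is $\min\{|\{i:x_i\le y\}|,\ |\{i:x_i\ge y\}|\}$. It changes by at most 1 between adjacent chains. An *interior point* is an integer of positive depth.

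**Observation 2.6.** Let $I_1\subseteq\dots\subseteq I_n$ and $I'_1\subseteq\dots\subseteq I'_n$ be adjacent chains of intervals with $I_1\cap I'_1\neq\emptyset$. Then their sorted lists of $2n$ endpoints are adjacent chains.

### 2.3 Preliminaries from Matrix Analysis

For positive definite $A,B$, let $\lambda_1(A,B)\ge\lambda_2(A,B)\ge\cdots$ be the natural logarithms of the eigenvalues of $A^{-1}B$. Let $\rho_2(A,B)$ and $\rho_\infty(A,B)$ be the $\ell_2$ and $\ell_\infty$ norms of this vector. Both are metrics and are invariant under changes of coordinates. Also, $\rho_\infty(A,B)\le a$ means $e^{-a}A\preceq B\preceq e^aA$. We write $A[v]=v^\top Av$, and use the following facts.

- **Min-max principle** [5]. The quantity $\lambda_k(A,B)$ is nonincreasing in $A$ and nondecreasing in $B$. Hence $A\preceq X\preceq Y\preceq B$ implies $\rho_2(X,Y)\le\rho_2(A,B)$.
- **Weyl's majorant theorem** [5]. If an invertible matrix has eigenvalues $\nu_i$ and singular values $s_i$, then $\sum\ln^2|\nu_i|\le\sum\ln^2s_i$.
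- **Karcher mean.** Let $G(X_1,\dots,X_w)$ be the unique minimizer of $\sum_i\rho_2(\cdot,X_i)^2$. It is symmetric in its arguments and monotone in each of them [16]. Replacing one argument $X$ by $Y$ moves it by at most $\rho_2(X,Y)/w$ in $\rho_2$ [22].
- **John's theorem** [12]. Let $\mathbb B$ be the unit ball of $\mathbb R^D$, and let $\mathcal E(A)=A^{1/2}\mathbb B$. Then $\mathcal E(A)\subseteq\mathcal E(B)$ if and only if $A\preceq B$. Every origin-symmetric convex body $C$ satisfies $\mathcal E(A)\subseteq C\subseteq\mathcal E(DA)$ for some $A$.

### 2.4 Basic Differentially-Private Mechanisms

The *exponential mechanism* [18] selects one of $N$ candidates according to a sensitivity-1 score and is $(\epsilon,0)$-private. It falls short of the best score by $w$ or more with probability at most $Ne^{-\epsilon w/2}$.

For the *Gaussian mechanism* [11], let $\epsilon<1$ and $\sigma>\|h-h'\|_2\sqrt{2\ln(1.25/\delta)}/\epsilon$. Then $\mathcal N(h,\sigma^2I)$ and $\mathcal N(h',\sigma^2I)$ are $(\epsilon,\delta)$-close.

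## 3 Optimization in One Dimension

We first find interior points of integer chains. A recursive call finds the scale of the chain near its middle. We then locate the middle with noise far larger than this scale, which costs nothing in $\epsilon$, and finish with the exponential mechanism. Each level doubles the length needed by the level below it, so the deepest levels receive most of the privacy budget.

Let $L=\min\{\log^*T,\ \log^*(1/\delta)-1\}$ and $\ell=\log^*T-L$. Then $\mathrm{tow}(L)<1/\delta$ and $2^\ell\le2\kappa(T)$. For $0\le i\le\ell$ set
$$\epsilon_i=\frac{\epsilon}{2(i+1)^2},\qquad\gamma_i=\frac{\delta}{6(i+1)^2},\qquad w_i=\Big\lceil\frac2{\epsilon_i}\ln\frac5{\gamma_i^2}\Big\rceil,$$
and let $n_0=w_0$ and $n_i=2n_{i-1}+w_i$.

> **Algorithm Interior$_i$**
>
> **Input:** a chain $x_{-n_i}\le\dots\le x_{n_i}$ in $[\mathrm{tow}(L+i)]$.
>
> 1. If $i=0$, let the candidates be all of $[\mathrm{tow}(L)]$ and go to Step 4.
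> 2. Let $h=2n_{i-1}+1$, and let $z_r=\lceil\log_2\max\{1,x_r-x_{-r}\}\rceil$ for $1\le r\le h$. Run Interior$_{i-1}$ on $(z_r)$ to get $z$. Put $g=\max\{1,2^{z-1}\}$.
> 3. Release a uniform point $c$ of $[x_0-g/\gamma_i,\ x_0+g/\gamma_i]$. Let the candidates be the multiples of $g$ within distance $g/\gamma_i+g$ of $c$.
> 4. Return a candidate chosen by the exponential mechanism with parameter $\epsilon_i$, using depth as the score.

The chain $(z_r)$ lies in $[\mathrm{tow}(L+i-1)]$. Adjacent inputs give adjacent chains $(z_r)$, since $x_r-x_{-r}\le x'_{r+1}-x'_{-r-1}$.

**Lemma 3.1.** Suppose that $i=0$, or that $z$ is an interior point of $(z_r)$. Then Step 4 returns an interior point of $x$ except with probability $\gamma_i$. For $i\ge1$ and this $z$, the laws of $c$ under $x$ and any adjacent $x'$ are $(0,\gamma_i)$-close.

*Proof.* Let $i\ge1$. Both $x_0$ and $x'_0$ lie in $[x_{-1},x_1]$. Since $z\ge z_1$, this interval has length at most $2^z\le2g$. This proves the second statement.

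If $z=0$, then $x_0$ is a multiple of $g=1$. If $1\le z\le z_h$, then $x_h-x_{-h}>g$. In both cases $[x_{-h},x_h]$ contains a multiple of $g$ within distance $g$ of $x_0$. This point is a candidate of depth at least $n_i-h+1=w_i$. For $i=0$, the candidate $x_0$ has depth at least $w_0$.

There are at most $5/\gamma_i$ candidates. So a point of depth 0 is chosen with probability at most $(5/\gamma_i)e^{-\epsilon_iw_i/2}\le\gamma_i$. ∎

**Theorem 3.2.** There is an $(\epsilon,\delta)$-private algorithm that, with probability at least $1-\delta$, finds an interior point of any chain in $[T]$ of length at least $n_{\rm IP}(T,\epsilon,\delta)=O(\kappa(T)\Lambda/\epsilon)$.

*Proof.* Run Interior$_\ell$ on the first $2n_\ell+1$ entries. Call a result of Step 4 correct if it is an interior point, and call every $c$ correct. We have $\sum\epsilon_i\le\epsilon$ and $\sum\gamma_i\le\delta/3$, so Lemmas 3.1 and 2.3 give utility and privacy. Finally,
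$$n_\ell=\sum_i2^{\ell-i}w_i=O\Big(\frac{2^\ell}\epsilon\sum_{i\ge0}2^{-i}(i+1)^2\big(\Lambda+\ln(i+2)\big)\Big)=O(2^\ell\Lambda/\epsilon).\qquad∎$$

**Theorem 3.3.** There is an $(\epsilon,\delta)$-private algorithm on functions $f:[T]\to\mathbb R$ with the following guarantee. If $f$ is quasi-concave, then with probability at least $1-\delta$ it returns $x\in[T]$ with
$$f(x)\ge\max f-O(\kappa(T)\Lambda/\epsilon).$$

*Proof.* Apply Theorem 3.2 to the endpoints of the intervals $P_1\subseteq\dots\subseteq P_n$, where $n=n_{\rm IP}(T,\epsilon,\delta)$, and clip the result to $[T]$. For adjacent functions $P_0\subseteq P_1\cap P'_1$, so Observation 2.6 gives privacy. An interior point lies in $K(2n)$. ∎

In the terminology of [4], a quality promise of $O(\kappa(T)\Lambda/(\alpha\epsilon))$ therefore suffices for approximation parameter $\alpha$.

## 4 Optimization in High Dimension

### 4.1 Towards an Optimizer Whose Errors Do Not Accumulate

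Fixing a coordinate discards the first sets of the chain $P_0\subseteq P_1\subseteq\cdots$. If each of the $d$ coordinates is chosen from a domain of size $T$, each choice discards about $\sqrt d\,\kappa(T)$ sets.

We postpone these choices, and first find an ellipsoid whose shape lies approximately between the shapes of $P_0$ and $P_{2n}$. In the coordinates of this ellipsoid a small grid suffices.

Shapes are described by a chain of positive definite matrices. Suppose we privately find $k$ directions in which a known matrix separates the first matrix of the chain from the last. A Schur complement then removes these directions and *keeps the whole chain*. We will find $k$ such directions at a squared privacy cost proportional to $k$, up to logarithms. The total cost is therefore that of about $d$ calls to Theorem 3.2, all on chains of the same length.

### 4.2 Releasing a Positive Definite Matrix

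The matrices we release may move by a huge distance $s$ between adjacent inputs, and we need error linear in $s$. We add Gaussian noise only to the logarithms of the diagonal of a Cholesky factor. We then tilt that diagonal until changes in the other entries become negligible.

> **Algorithm Release$(G;s,\epsilon,\gamma)$**
>
> **Input:** a $p\times p$ positive definite matrix $G$, a bound $s>0$, and $\epsilon,\gamma\in(0,1)$.
>
> **Parameters:** $\sigma=s\sqrt{\ln(8/\gamma)}/\epsilon$, $\ \tau=\sigma\sqrt{2\ln(6p/\gamma)}$, $\ \zeta=\gamma/(12p^3)$, $\ \beta=2\tau+s+\ln(1/\zeta)$.
>
> 1. Write $G=N^\top\mathrm{diag}(e^{2h_j})N$, with $N$ unit upper triangular.
> 2. Release $\tilde h\sim\mathcal N(h,\sigma^2I)$. Put $U=\mathrm{diag}(e^{\tilde h_j+j\beta})$.
> 3. Draw a unit upper triangular $Z$ whose entries above the diagonal are independent and uniform in $[-\frac1{2p},\frac1{2p}]$. Release $Y=ZUN$, and return $Y^\top Y$.

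**Lemma 4.1.** If $\rho_2(G,G')\le s$, then the outputs on $G$ and $G'$ are $(\epsilon,\gamma)$-close. For an absolute constant $C_0\ge1$, with probability at least $1-\gamma$,
$$\rho_\infty(G,Y^\top Y)\le C_0\,p\ln(2p/\gamma)\,(s/\epsilon+1).$$

*Proof.* The matrix $W=\mathrm{diag}(e^{h'})N'N^{-1}\mathrm{diag}(e^{-h})$ is upper triangular with diagonal entries $e^{h'_j-h_j}$. Its singular values are $e^{\lambda_j(G,G')/2}$. Hence $|W_{ij}|\le e^{s/2}$, and Weyl's theorem gives $\|h-h'\|_2\le s/2$. So the two laws of $\tilde h$ are $(\epsilon,\gamma/6)$-close.

Call $\tilde h$ correct if $\|\tilde h-h\|_\infty\le\tau$. This fails with probability at most $\gamma/3$. Fix a correct $\tilde h$. The matrix $X=UN'N^{-1}U^{-1}$ is unit upper triangular, and for $i<j$,
$$|X_{ij}|=e^{(\tilde h_i-h'_i)-(\tilde h_j-h_j)-(j-i)\beta}\,|W_{ij}|\le e^{2\tau+s-\beta}=\zeta.$$
On input $G'$, Step 3 releases $(ZX)UN$. The map $Z\mapsto ZX$ preserves volume on the entries above the diagonal and moves each of them by at most $2\zeta$. So the total variation distance between $Z$ and $ZX$ is the probability that $ZX$ leaves the box from which $Z$ is drawn. This is at most $\binom p2\cdot4\zeta p\le\gamma/6$. Lemma 2.3 now gives the first statement.

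For the second, $\|Z-I\|\le1/2$ gives $\frac14I\preceq Z^\top Z\preceq4I$. For correct $\tilde h$ it follows that $\rho_\infty(G,Y^\top Y)\le2(p\beta+\tau)+\ln4$. ∎

We apply Release to averages over a chain. For a set $I$ of consecutive indices, let $G_I(A)$ be the Karcher mean of $(A_i)_{i\in I}$. By monotonicity it lies between the first and the last of these matrices.

**Lemma 4.2.** Let $A,A'$ be adjacent chains whose indices include $a,\dots,a+w+1$, and let $I=\{a+1,\dots,a+w\}$. Then
$$\rho_2(G_I(A),G_I(A'))\le3\rho_2(A_a,A_{a+w+1})/w.$$

*Proof.* Let $b=\rho_2(A_a,A_{a+w+1})/w$ and $G_\pm=G_{I\pm1}(A)$. Up to order, each of $G_\pm$ differs from $G_I(A)$ in one argument, so it is within distance $b$ of $G_I(A)$. By monotonicity $G_-\preceq G_I(A')\preceq G_+$. Hence $\rho_2(G_-,G_I(A'))\le\rho_2(G_-,G_+)\le2b$, and the triangle inequality finishes the proof. ∎

### 4.3 Interior Points of Matrix Chains

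Let $2\le D\le H$ be integers and let $\delta\le1/D$. We consider chains $A_{-n}\preceq\dots\preceq A_n$ of positive definite matrices of dimension $p\le D$ that satisfy
$$A_n\preceq e^HA_{-n}.\tag{2}$$
The following parameters stay fixed throughout the recursion:
$$J=\lceil\log_2D\rceil+6,\qquad\epsilon_0=\frac{\epsilon}{\sqrt{8(J+7)D\ln(3/\delta)}},\qquad\gamma=\frac\delta{9D(J+1)},\qquad\Gamma=C_0D\ln\frac{2D}\gamma,$$
$$m_0=96\,\Gamma\sqrt{DJ},\qquad w=\max\Big\{n_{\rm IP}(H,\epsilon_0,\gamma),\ \big\lceil96\,\Gamma\sqrt J/\epsilon_0\big\rceil\Big\},\qquad n=(2J+3)w.$$

Define the *spread* $F_A(r)=\rho_2(A_{-r},A_r)$. It is nondecreasing in $r$ and at most $\sqrt DH$. Adjacent chains satisfy $F_A(r)\le F_{A'}(r+1)$.

The procedure $\mathrm{Scale}(A,a)$ applies Theorem 3.2, with parameters $\epsilon_0,\gamma$, to the chain $\lceil\log_2\max\{1,F_A(r)\}\rceil\in[H]$, for $a\le r\le a+w$. If the result is $z$, it returns $m=2^z$. It is $(\epsilon_0,\gamma)$-private, and except with probability $\gamma$,
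$$F_A(a)\le m\le\max\{1,\,2F_A(a+w)\}.\tag{3}$$

> **Algorithm Sandwich**
>
> **Input:** a chain $A_{-n}\preceq\dots\preceq A_n$ of dimension $p$ satisfying (2).
>
> 1. If $p=0$, return the empty matrix. Otherwise let $m=\mathrm{Scale}(A,w)$.
> 2. Let $M=\mathrm{Release}(G_{\{0,\dots,w-1\}}(A);\,3m/w,\epsilon_0,\gamma)$. If $m\le m_0$, return $M$.
> 3. Let $B_r=(A_r^{-1}+e^{-3m}M^{-1})^{-1}+e^{-3m}M$ for all $r$.
>
>    *% This clips the chain, so that its spread can double only $O(\log D)$ times.*
> 4. Let $\sigma_i=\mathrm{Scale}(B,(2i+2)w)$ for $0\le i\le J$. Take the first $i<J$ with $\sigma_{i+1}\le2\sigma_i$. Put $\sigma=\sigma_i$, $a=(2i+3)w$, $I=\{a,\dots,a+w-1\}$ and $G^\pm=G_{\pm I}(B)$.
> 5. For $k=1,2,4,\dots$ with $k\le p$:
>    - Let $\widetilde G^\pm=\mathrm{Release}(G^\pm;\,6\sigma/w,\epsilon_0\sqrt k,\gamma)$ and $b_k=\Gamma\big(6\sigma/(w\epsilon_0\sqrt k)+1\big)$.
>    - Put $U=2e^{b_k}\widetilde G^-$ and $V=\frac12e^{-b_k}\widetilde G^+$. If $\lambda_k(U,V)\ge0$, go to Step 6.
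> 6. Choose coordinates $(x,y)\in\mathbb R^k\times\mathbb R^{p-k}$, depending only on $U$ and $V$, in which $U$ is the identity and $V$ is diagonal with its first $k$ entries at least 1. Define
> $$A_r^\flat[y]=\min_x\big(A_r[(x,y)]+\|x\|^2\big).$$
> Run Sandwich on $A^\flat$ to get $M^\flat$. Return the quadratic form $\|x\|^2+M^\flat[y]$.
>
> If Step 4 finds no $i$, or Step 5 finds no $k$, abort.

The maps $A_r\mapsto B_r$ and $A_r\mapsto A_r^\flat$ are monotone, and each satisfies $\Phi(tX)\preceq t\Phi(X)$ for $t\ge1$. They therefore preserve adjacency and condition (2).

A call to Scale is *correct* if (3) holds. A call to Release is *correct* if the error bound of Lemma 4.1 holds.

**Lemma 4.3.** Sandwich is $(\epsilon,\delta)$-private, and all its calls are correct except with probability $\delta/3$.

*Proof.* There are at most $D$ rounds, each with at most $3J+3$ calls. Each call has parameter $\gamma$ and is incorrect with probability at most $\gamma$. In both cases the total is at most $\delta/3$.

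Suppose the earlier calls are correct. In Step 2 we have $F_A(w)\le m$. In Step 5 we have $F_B(a+w)\le\sigma_{i+1}\le2\sigma$. By Lemma 4.2, the sensitivity bounds passed to Release are valid.

Steps 1–4 contribute at most $(J+3)\epsilon_0^2$ per round to the sum of squared privacy parameters. Step 5 contributes at most $4k\epsilon_0^2$, where $k$ is the last value tried. These values of $k$ sum to at most $D$ over all rounds. The total is at most $(J+7)D\epsilon_0^2$, so Lemma 2.3 applies. ∎

For utility, first note that $G_{\{0,\dots,w-1\}}(A)$ lies between $A_0$ and $A_w$. If Steps 1 and 2 are correct, this gives
$$\rho_\infty(M,A_0)\le m+\Gamma\Big(\frac{3m}{w\epsilon_0}+1\Big)\le\frac{3m}2+\Gamma\le2\max\{m,m_0\}.\tag{4}$$

**Claim 4.4.** If Steps 1 and 2 are correct and $m>m_0$, then:

- (a) $A_{-n}\preceq2B_{-n}$ and $B_n\preceq2A_n$;
- (b) $F_B(n)\le7m\sqrt D$;
- (c) $F_B(2w)\ge m/4$.

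*Proof.* Take coordinates in which $M$ is the identity. Then $B_r=\varphi(A_r)$ for $\varphi(x)=x/(1+e^{-3m}x)+e^{-3m}$. This function satisfies
$$\tfrac12\min\{x,e^{3m}\}\le\varphi(x)\le2\max\{x,e^{-3m}\},\qquad e^{-3m}\le\varphi(x)\le2e^{3m}.$$
The second pair of inequalities gives (b). By (4), the eigenvalues of $A_r$ are at most $e^{2m}$ for $r\le0$ and at least $e^{-2m}$ for $r\ge0$. Together with the first pair, this gives (a).

For (c), note that $F_A(2w)\ge m/2$ by (3). Suppose first that all eigenvalues of $A_{2w}$ and $A_{-2w}$ lie in $[e^{-3m},e^{3m}]$. Then $\varphi$ moves each of these two matrices by at most $\sqrt D\ln2$ in $\rho_2$. So $F_B(2w)\ge m/2-2\sqrt D\ge m/4$.

Otherwise $A_{2w}$ has an eigenvalue above $e^{3m}$, or $A_{-2w}$ has one below $e^{-3m}$. In the first case $B_{2w}$ has an eigenvalue at least $e^{3m}/2$, while all eigenvalues of $B_{-2w}$ are at most $2e^{2m}$. So $F_B(2w)\ge m-\ln4\ge m/4$. The second case is symmetric. ∎

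**Lemma 4.5.** If all calls are correct, then Sandwich does not abort, and its output $M^*$ satisfies $A_{-n}\preceq cM^*$ and $M^*\preceq cA_n$ with $c=4^pe^{2m_0}$.

*Proof.* We use induction on $p$. The case $p=0$ is trivial, and the case $m\le m_0$ follows from (4). Assume $m>m_0$.

*Step 4 finds an index.* By (3) and Claim 4.4, every $\sigma_i$ lies in $[m/4,\,14m\sqrt D]$. Since $2^J>56\sqrt D$, some $i$ has $\sigma_{i+1}\le2\sigma_i$. Also, (3) gives $F_B(a)\ge\sigma/2$.

*Step 5 finds a value of $k$.* Let $\mu_j=\lambda_j(B_{-a},B_a)\ge0$. Grouping the indices into ranges $[k,2k)$ gives
$$\sigma^2/4\le\sum_j\mu_j^2\le\sum_{k=1,2,4,\dots}k\mu_k^2.$$
The last sum has at most $J$ terms, so $\mu_k\ge\sigma/(2\sqrt{kJ})$ for some power of two $k\le p$. We have $G^-\preceq B_{-a}$ and $G^+\succeq B_a$. If the loop reaches this $k$, then
$$\lambda_k(U,V)\ge\mu_k-4b_k-\ln4\ge\frac{\sigma}{2\sqrt{kJ}}-\frac{\sigma}{4\sqrt{kJ}}-6\Gamma\ge0.$$
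Here we used $w\epsilon_0\ge96\Gamma\sqrt J$ and $\sigma\ge m_0/4=24\Gamma\sqrt{DJ}$.

*Step 6 loses a factor of at most 4.* Whichever $k$ ends the loop, Claim 4.4(a) gives
$$A_{-n}\preceq2B_{-n}\preceq2G^-\preceq U,\qquad V\preceq\tfrac12G^+\preceq\tfrac12B_n\preceq A_n.$$
In the coordinates of Step 6, therefore, $A_{-n}[(x,0)]\le\|x\|^2\le A_n[(x,y)]$ for all $x,y$. Let $x^*$ attain the minimum defining $A_{-n}^\flat[y]$. Then
$$A_{-n}[(x,y)]\le2A_{-n}[(x^*,y)]+2\|x-x^*\|^2\le4\big(\|x\|^2+A^\flat_{-n}[y]\big),$$
$$\|x\|^2+A_n^\flat[y]\le2\|x\|^2+A_n[(x,y)]\le3A_n[(x,y)].$$
The induction hypothesis for $M^\flat$ completes the proof. ∎

We have $J=O(\Lambda)$, $\Gamma=O(D\Lambda)$ and $1/\epsilon_0=O(\sqrt D\Lambda/\epsilon)$. Lemmas 4.3 and 4.5 thus give the following, with $R=3m_0$.

**Theorem 4.6.** Let $2\le D\le H$ and $\delta\le1/D$. There are
$$n=O\big(\sqrt D\,(D+\kappa(H))\,\Lambda^{7/2}/\epsilon\big),\qquad R=O\big((D\Lambda)^{3/2}\big)$$
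such that Sandwich is $(\epsilon,\delta)$-private on $D$-dimensional chains satisfying (2), and with probability at least $1-\delta$ returns $M$ with $e^{-R}A_{-n}\preceq M\preceq e^RA_n$.

### 4.4 An $(\epsilon,\delta)$-Private Optimizer for $[T]^d$

From now on $\delta\le\epsilon/(2d)$. The last stage of the optimizer is the coordinate method of [3], run on a small grid.

**Lemma 4.7.** Let $k\le d$. There is an $(\epsilon,\delta)$-private algorithm on functions $g:\mathbb R^k\to\mathbb R$ with finitely many values that has the following guarantee. Suppose $g$ has convex superlevel sets, and $g\ge v$ on some cube $y+[0,1]^k\subseteq[0,T_1]^k$. Then with probability at least $1-\delta$ the output $x$ satisfies
$$g(x)\ge v-O\big(d^{3/2}\kappa(T_1)\Lambda^{3/2}/\epsilon\big).$$

*Proof.* For $0\le j\le k$ define
$$g_j(x_1,\dots,x_j)=\max_{y\in[0,T_1-1]^{k-j}}\ \min_{u\in[0,1]^{k-j}}g(x_1,\dots,x_j,y+u).$$
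Then $g_0\ge v$ and $g_k=g$. Each $g_j$ has sensitivity 1. It is quasi-concave in $x_j$, because intersections and projections preserve convexity. Rounding up the first coordinate of a maximizing $y$ for $g_{j-1}$ shows that $\max_{x_j\in[T_1]}g_j\ge g_{j-1}$.

Choose $x_1,\dots,x_k$ in turn by Theorem 3.3, with parameters $\epsilon/\sqrt{8d\ln(3/\delta)}$ and $\delta/(3d)$. Lemma 2.3 gives privacy, and the $k$ errors add up to the stated bound. ∎

Put $D=d+1$, $\bar x=(x,1)$ and $\eta=(DT)^{-D}$. Define
$$C_r=\mathrm{conv}\{\pm\bar x:x\in P_r\},\qquad V_r=\mathrm{span}\,C_r.$$
We need two properties of these sets:
$$\eta\mathbb B\cap V_r\subseteq C_r,\qquad\qquad(u,0)\in C_r\ \Longrightarrow\ 2u\in P_r-P_r.\tag{5}$$
For the first, take a basis of $V_r$ consisting of vectors $\bar z$, with $z$ a grid point of $P_r$. Its Gram determinant is a positive integer, and the basis matrix has norm at most $DT$. So its least singular value is at least $(DT)^{1-D}$. Hence every vector of $\eta\mathbb B\cap V_r$ has coefficients of $\ell_1$ norm at most 1. For the second, write $(u,0)=t\bar x-(1-t)\bar y$ with $x,y\in P_r$. The last coordinate forces $t=1/2$.

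By John's theorem, choose $W_r$ with $\mathcal E(W_r)\subseteq C_r+\eta\mathbb B\subseteq\mathcal E(DW_r)$, and let $A_r=D^rW_r$. If $P_r\subseteq P'_{r+1}$, then $W_r\preceq DW'_{r+1}$, and so $A_r\preceq A'_{r+1}$. Thus $(A_r)$ is a chain, and adjacent functions give adjacent chains.

Let $X=\max\{T,1/\delta\}$ and $H=\lceil X^c\rceil$. Take $n$ and $R$ from Theorem 4.6, with parameters $\epsilon/3$ and $\delta/9$. The eigenvalues of every $W_r$ lie in $[\eta^2/D,\,4DT^2]$, so by (1),
$$\rho_\infty(A_0,A_{2n})=O\big(n\ln D+D\ln(DT)\big)\le X^{O(1)}\ln H.$$
This is at most $H$ once $c$ is a large enough absolute constant. So (2) holds for every input. Moreover, $\kappa(H)=O(\kappa(T))$ by (1).

The algorithm below has two modes, $\vartheta=\theta$ and $\vartheta=0$. The value $E$ is fixed in the proof of Theorem 4.8.

> **Algorithm ShapeOpt**
>
> **Input:** $f:[T]^d\to\mathbb R$, a slack $\theta\in(0,1]$, and a mode $\vartheta\in\{0,\theta\}$.
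>
> **Parameters:** $h=\lceil(6/\epsilon)\ln(9D/\delta)\rceil$, $\ \Delta=e^RD^{n+1/2}$, $\ T_1=\lceil6d\Delta/\theta\rceil$.
>
> 1. Run Sandwich on $A_0,\dots,A_{2n}$ with parameters $\epsilon/3,\delta/9$ to get $M$. Put $\mathcal E=\mathcal E(De^RM)$.
> 2. Choose $r\in\{2n+(2i+1)h:0\le i<D\}$ by the exponential mechanism, with parameter $\epsilon/3$ and score $q(r)=\max\{0\le j\le h:V_{r-j}=V_{r+j}\}$. Release $V_r$. Put $\mathcal F=\{x:\bar x\in V_r\}$ and $k=\dim\mathcal F$.
> 3. Using only $\mathcal E$ and $\mathcal F$, pick $o\in\mathcal F$ with $\bar o\in\mathcal E$, and abort if there is none. Let $\|u\|_{\mathcal E}$ be the norm of $(u,0)$ when $\mathcal E$ is the unit ball. Identify $\mathcal F$ with $\mathbb R^k$ so that Euclidean length equals $(d\Delta/\theta)\|\cdot\|_{\mathcal E}$ and $o$ is the center of $[0,T_1]^k$.
> 4. Apply Lemma 4.7 on $\mathcal F$, with parameters $\epsilon/3,\delta/9$, to
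> $$g(x)=\max f-\min\big(\{2E\}\cup\{t\ge0:x\in K(t)^\vartheta\}\big).$$

**Theorem 4.8.** Let $\delta\le\epsilon/(2d)$ and $0<\theta\le1$. There is
$$E=O\Big(\big(\sqrt d\,\kappa(T)+d^{3/2}\kappa(1/\theta)\big)\,\Lambda^{7/2}/\epsilon\Big)$$
such that ShapeOpt is $(\epsilon,\delta)$-private and, with probability at least $1-\delta$:

1. in mode $\vartheta=\theta$, for every $f$, the output lies in $K(E)^\theta$;
2. in mode $\vartheta=0$, for every $f$ that is $\theta$-centered at $E/2$, the output lies in $K(E)$.

*Proof.* We begin with privacy. If $V_{r-j}=V_{r+j}$ with $j\ge1$, then an adjacent input has $V'_{r-j+1}=V'_{r+j-1}=V_r$. So $q$ has sensitivity 1, and $q(r)\ge1$ implies $V'_r=V_r$.

The dimension of $V_r$ increases at most $D-1$ times, so some candidate has score $h$. Hence $q(r)\ge1$ except with probability $\delta/9$, and we call $r$ correct in that case. The function $g$ has sensitivity 1, because $\mathrm{conv}\{f\ge v\}\subseteq\mathrm{conv}\{f'\ge v-1\}$ for all $v$. Privacy follows from Lemma 2.3.

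For utility, suppose Step 1 succeeds. Then
$$C_0\subseteq\mathcal E\subseteq\Delta(C_{2n}+\eta\mathbb B).$$
By the left inclusion, $o$ exists, and $\|z-o\|_{\mathcal E}\le2$ for every $z\in K(0)$. By the right inclusion and (5), $\mathcal E\cap V_r\subseteq2\Delta C_r$. Using (5) again, every $u$ parallel to $\mathcal F$ with $\|u\|_{\mathcal E}\le1$ lies in $\Delta(P_r-P_r)$.

It follows that, in the coordinates of Step 3, the set $z+\theta(P_r-P_r)$ contains the ball of radius $d$ about $z$. In particular it contains the cube $z+[0,1]^k$, and this cube lies in $[0,T_1]^k$.

Let $E/2$ be the larger of $4n+4Dh$ and the error in Lemma 4.7. Then $P_r\subseteq K(E/2)$. In the first mode the cube lies in $K(E/2)^\theta$. In the second mode take $z$ from Definition 2.4, so that the cube lies in $K(E/2)$. In both modes $g\ge\max f-E/2$ on the cube. So, except with probability $\delta/9$, Step 4 returns $x$ with $g(x)\ge\max f-E$. This means $x\in K(E)^\vartheta$.

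It remains to bound $E$. The terms $n$ and $Dh$ are within the stated bound. We have $T_1\le2^{Y^{O(1)}}$ for $Y=\max\{1/\delta,\,1/\theta,\,\kappa(T)\}$. So (1) gives $\kappa(T_1)=O(\kappa(1/\theta)+\ln\kappa(T))$. Since $d\ln\kappa(T)\le d\ln d+\kappa(T)$, the error in Lemma 4.7 is also within the bound. ∎

**Remark 4.9.** With no slack and no centering assumption, error $O(d^{3/2}\kappa(T)\Lambda^{3/2}/\epsilon)$ is achievable. Skip Step 1, set $n=0$, and use the standard norm on $\mathcal F$. By (5), $P_r$ contains a segment of length $2\eta$ in each of $k$ orthogonal directions. Their Minkowski average is a cube of side $2\eta/k$ inside $P_r$. After rescaling, Lemma 4.7 applies with $T_1=(DT)^{O(D)}$.

## 5 Lower Bounds

In this section $\delta\le c(\epsilon/d)^2$ for a small absolute constant $c$, and "private" means $(\epsilon,\delta)$-private.

In the problem $\mathrm{IP}(T,n)$, the input consists of $d$ chains of length $n$ in $[T]$, and the goal is to find an interior point of each. Two inputs are adjacent if all $d$ pairs of chains are adjacent.

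### 5.1 A Lower Bound for Small Domains

Set
$$t=\Big\lceil\frac\Lambda{4\epsilon}\Big\rceil,\qquad n_0=\max\Big\{t,\ \Big\lfloor\tfrac15\sqrt{dt/\epsilon}\Big\rfloor-t\Big\},\qquad T_0=\lceil\delta^{-4}\rceil.$$
Then $n_0=\Omega((\Lambda+\sqrt{d\Lambda})/\epsilon)$. Since $e^{\epsilon t}\le e\delta^{-1/4}$, for small $c$ we have
$$\epsilon t\ge1,\qquad(t+1)e^{\epsilon t}\delta\le\tfrac18,\qquad n_0\le dt\le\tfrac1{20\delta}.\tag{6}$$

**Lemma 5.1.** No private algorithm solves $\mathrm{IP}(T_0,n_0)$ with probability at least $1/2$ on every input.

*Proof.* Suppose one does.

*Case (a): $n_0=t$.* On the all-zero input, some value $a$ is returned for the first chain with probability at most $\delta$. Change that chain to the constant $a$ in $t$ steps, from its last entry to its first. By group privacy and (6), the value $a$ is now returned with probability at most $1/8$. But $a$ is the only interior point.

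*Case (b): $n_0>t$.* Here $b:=n_0+t\le\frac15\sqrt{dt/\epsilon}$. Encode $\phi\in\mathbb Z^d$ by the chains $(\phi_j+1,\dots,\phi_j+n_0)$. Vectors at $\ell_\infty$ distance 1 give adjacent inputs.

Draw $\phi$ uniformly from $\{t,\dots,t+16dt-1\}^d$. Draw $\xi$ uniformly and independently from $\{\pm1\}^d$, and let $\psi=\phi+t\xi$. For an output $y$ define
$$W=\sum_j\xi_j\,\mathrm{clip}_{[-b,b]}(y_j-\phi_j),\qquad p=\exp\big(-dt^2/(8b^2)\big).$$
On input $\phi$ the output is independent of $\xi$. Hoeffding's inequality gives $\Pr[W\ge dt/2]\le p$.

On input $\psi$, a successful output has $W=dt+\sum_j\xi_j(y_j-\psi_j)$, with $|y_j-\psi_j|\le b$. The pair $(\psi,\xi)$ is within total variation distance $1/16$ of an independent pair. So $\Pr[W\ge dt/2]\ge(1-p)/2-1/16$.

Group privacy and (6) yield $(1-p)/2-1/16\le e^{\epsilon t}p+1/8$. Hence $p\ge\frac5{24}e^{-\epsilon t}\ge e^{-3\epsilon t}$. This says $b^2\ge dt/(24\epsilon)$, a contradiction. ∎

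### 5.2 Doubling the Lower Bound

**Lemma 5.2.** Let $B>(3n+1)^2$ be an integer, and let $T\ge B^{B+2}$. Suppose that a private algorithm does one of the following with probability at least $q$:

1. it solves $\mathrm{IP}(T,2n)$; or
2. it achieves error $E<n$ and slack 1 for every quasi-concave $f:[T]^d\to\{-n,\dots,0\}$.

Then some private algorithm solves $\mathrm{IP}(B,n)$ with probability at least $q-3d/\sqrt B$.

*Proof.* For each input chain $x_1\le\dots\le x_n$, draw an independent uniform integer $a\in[B^{B+1},2B^{B+1})$. Round $a$ down to a multiple $\hat a$ of $B^{x_1}$, and put
$$I_i=[\hat a-iB^{x_i},\ \hat a+iB^{x_i}]\subseteq[0,T].$$
These intervals are nested and contain $a$. Fix $a$, and let $x'$ be adjacent to $x$. Then $|\hat a-\hat a'|<B^{\max\{x_1,x'_1\}}\le B^{x'_{i+1}}$ for $1\le i<n$. Hence $I_i\subseteq I'_{i+1}$, and symmetrically $I'_i\subseteq I_{i+1}$.

In the first case, run the given algorithm on the chains of endpoints, using Observation 2.6. In the second, run it on the quasi-concave function
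$$f(y)=-\max_j\big|\{i:y_j\notin I_{j,i}\}\big|,$$
where the intervals $I_{j,i}$ come from the $j$th chain. In both cases adjacency is preserved for every fixed choice of the values $a$. On success, each coordinate $y$ of the output satisfies $|y-\hat a|\le3nB^{x_n}$.

For each chain, return the integer nearest to $\log_B\max\{1,|y-a|\}$. On success $|y-a|\le(3n+1)B^{x_n}<B^{x_n+1/2}$, so this integer is at most $x_n$.

It is smaller than $x_1$ only if $x_1\ge1$ and $|y-a|\le B^{x_1-1/2}$. Conditioned on everything the given algorithm sees, $a$ is uniform over $B^{x_1}$ integers. So this event has probability at most $3/\sqrt B$. A union bound over the $d$ chains completes the proof. ∎

### 5.3 From Functions to Databases

An algorithm designed for one quality function can inspect the database, and might learn more from it than the function $Q(S,\cdot)$. For the following quality function this does not help. Let $\mathcal U$ be the set of all functions $[T]^d\to\{-T,\dots,T\}$.

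**Lemma 5.3.** There is a sensitivity-1 quality function $Q^*$ on binary databases, and a random database $S_f$ for each $f\in\mathcal U$, such that $Q^*(S_f,\cdot)=f$. Moreover, if $\mathcal A$ is private on databases, then $f\mapsto\mathcal A(S_f)$ is private on $\mathcal U$.

*Proof.* Consider the connected graph on $\mathcal U$ whose edges join distinct adjacent functions. A database has one bit per edge, and we identify it with a set of edges. Let $\mathbf 0$ be the zero function. Say that $S$ *encodes* $f$ if the set of odd-degree vertices of $S$ is $\{\mathbf 0\}\triangle\{f\}$. Every $f$ has an encoding, namely a path from $\mathbf 0$ to $f$. Let $S_f$ be a uniformly random encoding of $f$.

Suppose $S$ and $S'$ encode distinct functions $f$ and $f'$. Then $f$ and $f'$ are the only odd-degree vertices of $S\triangle S'$, so this set contains a path between them. Hence $\|f-f'\|_\infty\le|S\triangle S'|$. Therefore the sensitivity-1 function
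$$Q^*(S,x)=\max\{f'(x)-|S\triangle S'|:\ f'\in\mathcal U,\ S'\text{ encodes }f'\}$$
equals $f(x)$ whenever $S$ encodes $f$.

If $f$ and $f'$ are joined by an edge, then flipping the bit of that edge is a bijection between their encodings. This couples $S_f$ and $S_{f'}$ as adjacent databases, which proves the last statement. ∎

**Theorem 5.4.** Let $\delta\le c(\epsilon/d)^2$ and $T\ge2^{2^{1/\delta}}$. For $d=1$ it suffices that $T\ge1/\delta$. Suppose an $(\epsilon,\delta)$-differentially private algorithm achieves error $E$ and slack 1, with probability at least $3/4$, on every database $S$ for which $Q^*(S,\cdot)$ is quasi-concave. Then
$$E=\Omega\Big(\kappa(T)\cdot\frac{\Lambda+\sqrt{d\Lambda}}{\epsilon}\Big).$$

*Proof.* Lemma 5.3 gives a private algorithm on $\mathcal U$ with the same guarantee. Let $T_{i+1}=T_i^{T_i+2}$ and $n_i=2^in_0$. Since $\sqrt{T_i}\ge2^i\delta^{-2}$, the bounds (6) give $T_i>(3n_i+1)^2$ and $\sum_i3d/\sqrt{T_i}\le1/4$.

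Suppose $T\ge T_1$, which holds when $T\ge2^{2^{1/\delta}}$. Take $i$ with $T_{i+1}\le T<T_{i+2}$. If $E<n_i$, apply the second case of Lemma 5.2 once, and then its first case $i$ times. The result solves $\mathrm{IP}(T_0,n_0)$ with probability at least $1/2$, contradicting Lemma 5.1. So $E\ge2^in_0$.

We have $T_{j+1}^2\le2^{T_j^2}$ for all $j$. Hence
$$\log^*T\le\log^*(T_0^2)+i+2\le\log^*(1/\delta)+i+O(1),$$
and so $2^i=\Omega(\kappa(T))$.

The remaining case is $d=1$ and $1/\delta\le T<T_1$, where $\kappa(T)=O(1)$. Run the algorithm on the depth function of a chain of length $t$. If $E<t$, then on a constant chain it must return the common value. Case (a) of Lemma 5.1, whose argument needs only $T\ge1/\delta$, rules this out. ∎

For $d=1$ this matches Theorem 3.3 up to a constant factor. The hard functions have a known maximum, so the bound also applies to the promise problems of [4]. In Lemma 5.2 the sets $K(s)$ with $s<n$ are boxes symmetric about a maximizer. Hence the term $\sqrt d\,\kappa(T)/\epsilon$ is necessary in both parts of Theorem 4.8, for every $\theta\le1/2$.

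Finally, we apply the bound to private evaluation [1, 17]. An *evaluator of depth $\lambda$* is given a set $S$ and an arbitrary function $g$ from sets to $[T]^d$. It must be private under adding or removing one element of $S$. With probability at least $3/4$, it must return a point of
$$\mathrm{conv}\{g(S'):S'\subseteq S,\ |S\setminus S'|\le\lambda\}.$$

**Corollary 5.5.** For parameters as in Theorem 5.4, every evaluator has depth $\lambda=\Omega\big(\kappa(T)(\Lambda+\sqrt{d\Lambda})/\epsilon\big)$.

*Proof.* Let $g(S)$ be a maximizer of $Q^*(S,\cdot)$. If $|S\triangle S'|\le\lambda$, then $g(S')$ is within $2\lambda$ of optimal for $S$. So the evaluator optimizes $Q^*$ with error $2\lambda$ and no slack, and Theorem 5.4 applies. ∎
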